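# The Exact Worst-Case Error of Leveraging under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random label noise defeats boosting with convex potentials, and a common remedy is to descend a non-convex loss of the margin instead. We determine what this remedy can achieve. We show that no fixed loss, convex or not, reaches the optimal error on all separable problems at two different noise rates. Every loss has a threshold. Above it the algorithm can be made to misclassify almost everything. Below it the worst-case error is at least the threshold, even on clean data. For losses with regular tails we compute the worst-case error exactly, at every rate other than the threshold. For several losses that were designed to be robust, the answer is no better than guessing. The logistic mixture loss of Krause and Singer is an exception. Their two algorithms approach the error $\ln(2-2\epsilon)/\ln\frac{1-\epsilon}{\epsilon}<\frac12$ in polynomial time, under any distribution with a margin and any Massart noise of rate at most $\epsilon$. This constant is tight.

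## 1. Introduction

We study linear classifiers $\mathrm{sign}(\lambda\cdot x)$ trained on data that was linearly separable before some labels were flipped. A leveraging algorithm fixes a loss $\phi$ of the margin $y\lambda\cdot x$, starts from $\lambda=0$, and lowers the average loss by updating one coordinate at a time or all of them in parallel. Long and Servedio [14] proved that random noise of any positive rate can reduce such an algorithm to guessing if $\phi$ is convex and vanishes at infinity. Krause and Singer [13] had already proposed a bounded loss as a protection against noise. They gave two algorithms for it, LLM and LLD, proved that the loss converges, and observed robustness in experiments. They did not bound the error that the algorithms reach. Bounds for the global minimizer of a non-convex loss do not fill this gap, since descent need not find that minimizer.

In this work we find the error that descent reaches in the worst case. It is governed mainly by a ratio of slopes and a ratio of heights,

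$$\eta_\phi=\inf_{z\ge0}\frac{\phi'(z)}{\phi'(z)+\phi'(-z)},\qquad \rho_\phi=\lim_{z\to\infty}\frac{\phi(0)-\phi(z)}{\phi(-z)-\phi(z)} .$$

Suppose that each label is flipped with probability $\eta$, so that every classifier has error between $\eta$ and $1-\eta$. If $\eta>\eta_\phi$, the worst-case error is $1-\eta$. If $\eta<\eta_\phi$, it is at least $\eta_\phi$. A loss that offers any protection against 10% noise can therefore be held at almost 10% error on data with no noise at all. Under mild regularity, the worst-case error below the threshold is exactly $\rho_\phi$ if $|\phi'|$ decays with an exponent larger than one, and $1-\eta$ if the exponent is smaller than one. We also settle the case where it equals one.

Sec. 2 describes the model and bounds the error of LLM and LLD. Sec. 3 gives the lower bound for arbitrary losses, and Sec. 4 proves the exact formula. Sec. 5 carries the guarantee for LLM and LLD over to finite samples. It shows that these algorithms from 2004 are efficient distribution-free weak learners under Massart noise for halfspaces with a margin. The existence of such a learner remained open until 2019, even for disjunctions [6]. Sec. 6 evaluates the formula for well-known losses and exhibits a loss that attains the lower bound.

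Several earlier ideas enter the proofs. Our example above the threshold follows [14] in letting a few instances of large margin decide the fate of many instances of small margin. Our example below it is in the spirit of Duffy and Helmbold [10], who gave conditions under which a potential fails to boost on clean data. Correlating a noisy update with the target goes back to Bylander [2], and keeping the weights of the two labels comparable is central to the Massart booster of [7]. Kalai and Servedio [12] found a related barrier at the noise rate for black-box boosting.

Error arbitrarily close to the Massart noise bound is attainable by algorithms designed for that purpose [6, 5, 3, 9], and we do not improve their complexity. Our question is what a given loss achieves. Previous answers concern convex losses [14, 15, 22], global minimizers [11], or well-behaved instance distributions [8]. Other work avoids the result of [14] by changing the model class [16], using a minimax formulation [19], or letting the potential vary with time [4]. Those approaches are outside the scope of our lower bounds.

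## 2. A Bounded Noise Model

### 2.1. Problems, Losses and Algorithms

A *problem* consists of a distribution of instances $x\in[-1,1]^n$, a vector $\lambda^*$ with $\|\lambda^*\|_1=1$ and $|\lambda^*\cdot x|\ge\gamma>0$ almost surely, and a noise function $\eta(x)$. The observed label $y$ is $\mathrm{sign}(\lambda^*\cdot x)$, flipped with probability $\eta(x)$. For $0\le\eta<1/2$, the noise is *bounded by* $\eta$ (Massart noise) if $\eta(x)\le\eta$, and *uniform* if $\eta(x)=\eta$. The error of $\lambda$ is

$$\mathrm{err}(\lambda)=P(y\lambda\cdot x<0)+\tfrac12P(\lambda\cdot x=0).$$

We call $a=\mathrm{sign}(\lambda^*\cdot x)\,x$ the signed instance. To specify a problem with uniform noise, it suffices to give a distribution of $a$ on finitely many points of $[-1,1]^n$ that lie in an open halfspace through the origin.

A *loss* is a non-increasing function $\phi$ whose weight function $w=-\phi'$ is $\beta$-Lipschitz and has $w(0)>0$. Put

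$$L(\lambda)=E\,\phi(y\lambda\cdot x),\qquad g(\lambda)=-\nabla L(\lambda).$$

Both of our algorithms start from $\lambda_0=0$ and use a step size $0<h\le1/\beta$. The *sequential* algorithm picks a coordinate $j$ maximizing $|g_j|$ and adds $hg_j$ to it. The *parallel* algorithm adds $(h/n)g$ to $\lambda$. Let $N=1$ in the first case and $N=n$ in the second. From $L(\lambda+d)\le L(\lambda)-g\cdot d+\frac\beta2\|d\|_1^2$ we get

$$L(\lambda_t)-L(\lambda_{t+1})\ge\frac h{2N}\|g(\lambda_t)\|_\infty^2,\qquad \|\lambda_{t+1}-\lambda_t\|_1\le h\|g(\lambda_t)\|_\infty. \tag{1}$$

The *worst-case error* of either algorithm is

$$\mathcal E_\phi(\eta)=\sup\ \inf_{t\ge1}\ \mathrm{err}(\lambda_t),$$

where the supremum ranges over finitely supported problems with uniform noise $\eta$. The algorithm is thus granted exact expectations, unlimited time and the best stopping round. As in [14], the loss is fixed before the problem and its margin are chosen.

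Two functions appear throughout:

$$v(z)=w(z)+w(-z),\qquad \omega_\eta(z)=(1-\eta)w(z)-\eta w(-z)=w(z)-\eta v(z).$$

The second is the net weight of an instance with true margin $z$, after averaging over its label.

**Lemma 2.1:** *If the noise is bounded by $\eta$ and $\omega_\eta\ge0$ on $\mathbb R$, then for every $\lambda$,*

$$\|g(\lambda)\|_\infty\ \ge\ \lambda^*\cdot g(\lambda)\ \ge\ \gamma\,E\,\omega_\eta(\lambda\cdot a).$$

**Proof:** Conditioning on $x$ gives $g(\lambda)=E[\omega_{\eta(x)}(\lambda\cdot a)\,a]$. Now use $\omega_{\eta(x)}\ge\omega_\eta\ge0$ and $\lambda^*\cdot a\ge\gamma$. ∎

### 2.2. Error Analysis for the Logistic Mixture

Fix $0<\epsilon<1/2$, and let $\mu=\ln\frac{1-\epsilon}\epsilon$ and $\sigma(z)=1/(1+e^{-z})$. Up to an additive constant, both algorithms of [13] minimize the loss

$$\phi_\epsilon(z)=\ln(1+e^{-z})-\ln(1+e^{-z-\mu}).$$

It decreases from $\mu$ to $0$, and its ratio of heights is

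$$\rho_\epsilon=\frac{\phi_\epsilon(0)}{\mu}=\frac{\ln(2-2\epsilon)}{\ln\frac{1-\epsilon}\epsilon}.$$

This number is smaller than $1/2$ because $4\epsilon(1-\epsilon)<1$.

For this loss we may take $\beta=1/4$. On $m$ examples, LLD with the templates $\frac2me_j$, or with the single template $\frac2{mn}(1,\dots,1)$, is our sequential or parallel algorithm with $h=2$.

LLM, which we always run with $\epsilon$ fixed, computes two numbers $W_j^\pm$ for each feature. With sums replaced by expectations, they are determined by

$$W_j^+-W_j^-=g_j,\qquad W_j^++W_j^-=\frac{E[w(y\lambda\cdot x)|x_j|]}{1-2\epsilon}\le1. \tag{2}$$

Its sequential version adds $d_j=\frac12\ln(W_j^+/W_j^-)$ to the coordinate that maximizes $G_j=\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$. Its parallel version adds $d_j/n$ to every coordinate. By Eq. (10) of [13] and the standard EM inequality, a round lowers $L$ by at least $\max_jG_j/N$. Since

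$$\frac{g_j^2}{2(W_j^++W_j^-)}\le G_j\le\frac{g_j^2}{W_j^++W_j^-} \tag{3}$$

and $\phi_\epsilon(0)<1$, all four algorithms satisfy

$$L(\lambda_t)\le\phi_\epsilon(0),\qquad \sum_{t\ge0}\|g(\lambda_t)\|_\infty^2\le2N. \tag{4}$$

The usual error bound divides the loss by $\phi_\epsilon(0)$, and together with Eq. (4) it says nothing. The next lemma shows that when the gradient is small we may divide by $\phi_\epsilon(-\infty)$ instead. The reason is that a small gradient forces most margins to be far from zero, where each mistake pays the full loss.

**Lemma 2.2:** *For the loss $\phi_\epsilon$, noise bounded by $\epsilon$, and every $\lambda$,*

$$\mathrm{err}(\lambda)\le\frac{L(\lambda)}\mu+\frac1{\epsilon\mu}\sqrt{\frac{\lambda^*\cdot g(\lambda)}\gamma}.$$

**Proof:** Differentiation gives

$$w(z)=\frac{(e^\mu-1)\sigma(z)}{1+e^{\mu+z}},\qquad w(-z)=\frac{(e^\mu-1)\sigma(z)}{e^\mu+e^z}. \tag{5}$$

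Let $\psi(z)=w(z)w(-z)$. Substituting $\epsilon=1/(1+e^\mu)$, we find that $\omega_\epsilon(z)=\psi(z)/\sigma(z)\ge\psi(z)$. Since $\psi$ is even, Lemma 2.1 gives $E\,\psi(y\lambda\cdot x)\le\lambda^*\cdot g/\gamma$.

For $z\le0$ both denominators in Eq. (5) are at most $1/\epsilon$, so

$$\mu-\phi_\epsilon(z)=\ln\big(1+(e^\mu-1)\sigma(z)\big)\le(e^\mu-1)\sigma(z)\le\sqrt{\psi(z)}/\epsilon.$$

Hence $\mu\,\mathbf 1[z\le0]\le\phi_\epsilon(z)+\sqrt{\psi(z)}/\epsilon$ for all $z$. Take expectations at $z=y\lambda\cdot x$ and apply Jensen's inequality. ∎

Combining the lemma with Eq. (4) yields the following.

**Corollary 2.3:** *On every problem with noise bounded by $\epsilon$, both versions of LLM and of LLD satisfy $\limsup_t\mathrm{err}(\lambda_t)\le\rho_\epsilon$.*

## 3. A Lower Bound for Every Loss

We return to a general loss. Let $r(z)=w(z)/v(z)$ wherever $v(z)>0$, so that $\omega_\eta=(r-\eta)v$. The *threshold* $\eta_\phi\in[0,\frac12]$ is the infimum of $r$ over $z\ge0$. We shall use the identity

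$$(1-q)\,\omega_\eta(z)-q\,\omega_\eta(-z)=\omega_{\eta'}(z),\qquad\text{where }\eta'=\eta+(1-2\eta)q. \tag{6}$$

It says that a feature with the wrong sign on a fraction $q$ of the instances looks like a perfect feature under heavier noise.

**Theorem 3.1:** *For every loss, and for both the sequential and the parallel algorithm:*

*(a) if $\eta>\eta_\phi$, then $\mathcal E_\phi(\eta)=1-\eta$;*

*(b) if $\eta<\eta_\phi$, then $\mathcal E_\phi(\eta)\ge\eta_\phi$.*

*In particular, $\mathcal E_\phi(\eta)=\eta$ for at most one $\eta\in[0,\frac12)$. The same holds for any step sizes $h_t\in(0,H]$, where $H$ is an arbitrary constant.*

**Proof:** Write $\omega=\omega_\eta$. Both examples lie in the plane.

(a) We have $\omega(0)>0$, and $\omega$ is negative somewhere on $(0,\infty)$. Choose $0<z_0<z_1$ with $\omega>0$ on $[0,z_0]$ and $\omega(z_1)<0$. Choose $K>z_1/z_0$ and $0<c\le1$ with $H\beta c^2\le1$. For a small $\kappa>0$, take the signed instances

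$$c\,(1,0),\qquad c\,(0,1),\qquad c\kappa\,(-K,1).$$

All three have a positive inner product with $(1,K+1)$. Give them positive masses $\pi_1,\pi_2,\pi_3$, with $\pi_3$ as close to $1$ as we wish and

$$\pi_1\min_{[0,z_0]}\omega>\pi_2\max_{[0,z_1]}|\omega|.$$

Put $u=c\lambda$. For $u\in[0,z_1]^2$ we have $g_j=c(\pi_j\omega(u_j)+\nu_j)$, where $|\nu_j|\le C\kappa$ and $C$ does not depend on $\kappa$. Take $\kappa$ so small that, for all perturbations $\nu_j$ of this size,

- $g_j>0$ when $u_j\le z_0$;
- $g_j<0$ when $u_j=z_1$;
- $g_1>|g_2|$ when $u_1\le z_0$.

An update of coordinate $j$ sends $u_j$ to $u_j+h'c^2(\pi_j\omega(u_j)+\nu_j)$ for some $0<h'\le H$. With $\nu_j$ held fixed, this map is non-decreasing in $u_j$. It moves $0$ and $z_0$ up and moves $z_1$ down. So no coordinate leaves $[0,z_1]$, and a coordinate that enters $[z_0,z_1]$ stays there.

Until $u_1$ reaches $z_0$, each round increases both $u_1$ and $u_1-u_2$. Afterwards $u_1\ge z_0$ and $u_2\le z_1$. In both phases $u_2<Ku_1$ for all $t\ge1$. The third instance is therefore always misclassified, and $\mathrm{err}(\lambda_t)\ge\pi_3(1-\eta)$.

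(b) Fix $\eta'\in(\eta,\eta_\phi)$ and let $q$ be as in Eq. (6). Choose $\kappa>0$ with $2\kappa\le\eta_\phi-\eta'$ and $H\beta\kappa\le1$. On $[0,\infty)$ we then have $\omega_{\eta'}\ge2\kappa v$ and $0\le\omega\le v$. Write $\lambda=(u_1,u_2)$.

For the sequential algorithm take the signed instances $(1,\kappa)$ and $(-1,0)$, with masses $1-q$ and $q$. Both have a positive inner product with $(-\kappa/2,1)$. If $u_1\ge0$ and $u_2=0$, then

$$g_1=\omega_{\eta'}(u_1)\ge2\kappa v(u_1)\ge2g_2\ge0.$$

So only $u_1$ ever changes. It becomes positive in the first round and never decreases.

For the parallel algorithm replace the first instance by $(1-\kappa,\kappa)$. We claim that $0\le u_2\le u_1$ throughout. If this holds in some round, the first instance has margin $z\ge0$ and the second has margin $-z-\kappa(u_1-u_2)$. Thus $g_2=\kappa(1-q)\omega(z)\ge0$. Since $\omega$ is $\beta$-Lipschitz, Eq. (6) gives

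$$g_1-g_2\ge\omega_{\eta'}(z)-2\kappa v(z)-\beta\kappa(u_1-u_2)\ge-\beta\kappa(u_1-u_2).$$

The claim follows from $H\beta\kappa\le1$. Moreover $u_2>0$ after the first round.

In both cases the second instance is misclassified for all $t\ge1$. Hence $\mathrm{err}(\lambda_t)\ge(1-q)\eta+q(1-\eta)=\eta'$. ∎

**Line search:** For the sequential algorithm, part (b) uses neither the Lipschitz condition nor the bound on the steps. Part (a) uses them only to keep the coordinates in $[0,z_1]$ and $[z_0,z_1]$, which also holds if no step passes a sign change of the partial derivative. So the theorem extends to continuous $w$ with any such line search. This includes exact line search on the convex potentials of [14], all of which have $\eta_\phi=0$.

## 4. An exact formula for the worst-case error

We call a loss *regular* if $w(-z)\ge w(z)>0$ for $z\ge0$, the function $v$ is eventually differentiable, and the limits

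$$r_\infty=\lim_{z\to\infty}r(z),\qquad p=-\lim_{z\to\infty}\frac{zv'(z)}{v(z)}\in(-\infty,\infty]$$

exist. The first condition says that a mistake weighs at least as much as a correct prediction of the same confidence. The limits exist whenever the two tails of $w$ are built from algebraic operations, exponentials and logarithms. We call $p$ the *tail exponent*.

Write $S[A,B]=\int_A^Bv$, so that $S[0,z]=\phi(-z)-\phi(z)$. The limit $\rho_\phi$ exists for every regular loss. This is clear when $\phi$ is bounded, and otherwise $\rho_\phi=r_\infty$ by l'Hôpital's rule. If $p>1$, then $\phi$ is bounded.

**Theorem 4.1:** *For every regular loss and every $\eta\ne\eta_\phi$, the sequential and the parallel algorithm both have*

$$\mathcal E_\phi(\eta)=\begin{cases}\rho_\phi&\text{if }\eta<\eta_\phi\text{ and }p>1,\\ \min\{\rho_\phi,r_\infty\}&\text{if }\eta<\eta_\phi\text{ and }p=1,\\ 1-\eta&\text{if }\eta>\eta_\phi\text{ or }p<1.\end{cases}$$

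Theorem 3.1 covers $\eta>\eta_\phi$. For the rest of the proof fix $\eta<\eta_\phi$, and put $\tau=\eta_\phi-\eta$ and $\omega=\omega_\eta$. Since $r\ge1/2$ on the negative axis,

$$\tau v\le\omega\le v\quad\text{on }\mathbb R. \tag{7}$$

We begin with the upper bounds.

**Lemma 4.2:** *Consider a finitely supported problem with noise bounded by $\eta$. If $\phi$ is bounded, then $\limsup_t\mathrm{err}(\lambda_t)\le\rho_\phi$. If $p=1$, then $\liminf_t\mathrm{err}(\lambda_t)\le r_\infty$.*

**Proof:** Let $L_t=L(\lambda_t)$, and let $\zeta_t$ be the minimum of $|\lambda_t\cdot x|$ over the support. Lemma 2.1 and Eq. (7) give $\|g(\lambda_t)\|_\infty\ge c_0v(\zeta_t)$, where $c_0>0$ depends on the problem.

Suppose that $\phi$ is bounded. By Eq. (1) the gradients and the steps tend to zero. So $\zeta_t\to\infty$, the signs of all margins are eventually constant, and the error is eventually some constant $e$. Then

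$$\phi(0)\ge\lim_tL_t=e\,\phi(-\infty)+(1-e)\,\phi(\infty),$$

which means that $e\le\rho_\phi$.

Now let $p=1$. Then $v$ eventually decreases to zero, and $v(cz)/v(z)\to1/c$ locally uniformly in $c>0$. Consequently, for fixed $C>1$,

$$S[A/C,A]+S[B/C,B]=o(S[A,B])\quad\text{as }A\to\infty,\ B/A\to\infty. \tag{8}$$

Let $s_t=1+h\sum_{i<t}\|g(\lambda_i)\|_\infty$. By Eq. (1), all margins in round $t$ have absolute value at most $s_t$, and for some $c>0$,

$$L_t-L_{t+1}\ge c\,v(\zeta_t)(s_{t+1}-s_t). \tag{9}$$

Also $s_t\to\infty$, since bounded margins would keep the gradient away from zero.

We claim that $\limsup\zeta_t/s_t>0$. Suppose not. Then $v(\zeta_t)/v(s_t)\to\infty$, so Eq. (9) gives $L_t-L_{t+1}\ge2S[s_t,s_{t+1}]$ for large $t$. If $\phi$ is unbounded, this contradicts $L_t\ge\phi(0)-S[0,s_t]$.

If $\phi$ is bounded, put $D_t=L_t-\lim_iL_i$. The signs stabilize and $\zeta_t\to\infty$, so for large $t$,

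$$2S[s_t,\infty]\le D_t\le S[\zeta_t,\infty].$$

Define $B_t\ge\zeta_t$ by $S[B_t,\infty]=D_t$. By Eq. (9) and the monotonicity of $v$,

$$v(B_t)(B_{t+1}-B_t)\ge D_t-D_{t+1}\ge c\,v(B_t)(s_{t+1}-s_t).$$

Thus $B_t\ge cs_t/2$ for large $t$. Eq. (8) now gives $D_t\le(1+o(1))S[s_t,\infty]$, a contradiction. This proves the claim.

There is therefore an infinite set of rounds in which $\zeta_t\ge s_t/C$ and the margins have one fixed sign pattern. Let $e$ be the error of this pattern. Take two such rounds $t<t'$, with $t\to\infty$ and $s_{t'}/s_t\to\infty$. As the absolute value of a margin grows, the loss of a mistake rises at rate $(1-r)v$, and that of a correct prediction falls at rate $rv$. By Eq. (8),

$$0\ge L_{t'}-L_t=\big(e(1-r_\infty)-(1-e)r_\infty+o(1)\big)\,S[s_t,s_{t'}].$$

Hence $e\le r_\infty$. ∎

For the lower bound we construct a misleading feature that the algorithm prefers forever. Its values are spread over many scales, so that the gradient integrates $w$ and compares heights instead of slopes. The correct values occupy a slightly wider range of scales than the wrong ones. The next lemma shows that a fixed widening suffices.

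**Lemma 4.3:** *Let $\eta'$ lie strictly between $\eta$ and the value claimed in Theorem 4.1, and let $q\in(0,1)$ be as in Eq. (6). There is $R>1$ such that for all $0<A<B$,*

$$(1-q)\int_{A/R}^{RB}\omega(z)\,dz\ \ge\ q\int_A^B\omega(-z)\,dz. \tag{10}$$

**Proof:** Suppose that Eq. (10) fails along a sequence of triples $(A,B,R)$ with $R\to\infty$. By Eq. (7),

$$S[A/R,RB]=O(S[A,B]). \tag{11}$$

If $p<1$, choose $\max\{p,0\}<p'<1$. The function $z^{p'}v(z)$ is eventually increasing and $v$ is positive and continuous. So there is a constant $C$ with $v(z)\le CR^{p'}v(Rz)$ for all $z\ge0$ and $R\ge1$. Integration gives $S[A,B]\le CR^{p'-1}S[RA,RB]$, which contradicts Eq. (11).

Let $p\ge1$, and pass to a subsequence on which $A$ and $B$ converge in $[0,\infty]$. There are four cases.

- If $B\to0$, then $S[A,B]=O(B)$ while $S[B,RB]/B\to\infty$. This contradicts Eq. (11).
- If $A\to\infty$ and $p>1$, then $S[A,B]=O(Av(A))$. Since $zv(z)$ is eventually decreasing, $S[A/R,A]/(Av(A))\to\infty$. This also contradicts Eq. (11).
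- If $A\to\infty$ and $p=1$, then $\eta'<r_\infty$, so eventually $\omega_{\eta'}>0$ on $[A,B]$. Then Eq. (10) follows from Eq. (6), a contradiction.
- Otherwise $A/R\to0$ and $RB\to\infty$. By Eqs. (6) and (7), the left side of Eq. (10) minus the right side is at least $\int_{A/R}^{RB}\omega_{\eta'}=(\rho_\phi-\eta'+o(1))S[0,RB]$. This is eventually positive, again a contradiction. ∎

**Lemma 4.4:** *Let $q$ be as in Lemma 4.3 and let $q'<q$. There are a finitely supported random variable $b\in[-1,1]$ with $P(b<0)\ge q'$, and constants $c>0$ and $0<\theta_0<\min|b|$, such that*

$$E\big[b\,\omega((b+\theta)u)\big]\ge c\,E\big[v((b+\theta)u)\big]\qquad\text{for all }u\ge0,\ \theta\in[0,\theta_0].$$

**Proof:** Fix a small $\delta>0$. There is $\xi\in(1,1+\delta]$ such that

$$\omega(kz)\le(1+\delta)\,\omega(z)\qquad\text{for all }z\in\mathbb R,\ 1\le k\le\xi^2. \tag{12}$$

On a compact set this follows from continuity and positivity. In the tails it follows because $\omega=(r-\eta)v$, the factor $r-\eta$ has positive limits, and $zv'/v$ is bounded above.

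Enlarge $R$ to a power $\xi^I$ and let $J$ be a large integer. The positive atoms of $b$ are $\xi^{i-1}$ for $-I\le i<J+I$. The negative atoms are $-\xi^{i+2}$ for $0\le i<J$. Choose $\theta_0$ so small that adding it changes each atom by a factor of at most $\xi$.

Let $u>0$. Eq. (12) gives, for the positive and the negative atom with index $i$ respectively,

$$\int_{\xi^iu}^{\xi^{i+1}u}\omega(z)\,dz\le(1+\delta)^2(\xi-1)u\,b\,\omega((b+\theta)u),$$

$$\int_{\xi^iu}^{\xi^{i+1}u}\omega(-z)\,dz\ge(1+\delta)^{-3}(\xi-1)u\,|b|\,\omega((b+\theta)u).$$

Give each positive atom a mass proportional to $1-q$, and each negative atom a mass proportional to $(1+\delta)^{-6}q$. Sum over $i$ and apply Eq. (10) with $A=u$ and $B=\xi^Ju$. Suppressing the argument $(b+\theta)u$, we obtain

$$E[b\,\omega;\,b>0]\ge(1+\delta)\,E[|b|\,\omega;\,b<0].$$

Therefore

$$E[b\,\omega]\ge\frac\delta{2+\delta}E[|b|\,\omega]\ge\frac{\delta\tau\min|b|}{2+\delta}\,E[v].$$

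The case $u=0$ follows by continuity. For small $\delta$ and large $J$ we have $P(b<0)\ge q'$. Finally, divide $b$, $\theta_0$ and $c$ by $\max|b|$. ∎

**Proof of Theorem 4.1:** The upper bounds follow from Lemma 4.2 and from $\mathrm{err}\le1-\eta$.

For the lower bound let $k$ be a large odd integer. Take the signed instance $(b,\chi_1,\dots,\chi_k)$, where $b$ comes from Lemma 4.4 and $\chi$ is an independent uniform vector of $k$ signs with sum $1$. The majority vote of the last $k$ features is always correct, so this is a problem with margin $1/k$. Consider the convex cone

$$\mathcal C=\{(u,\theta u,\dots,\theta u):u\ge0,\ 0\le\theta\le\theta_0\}.$$

For $\lambda\in\mathcal C$ the true margin is $(b+\theta)u$. Let $U=E\,w(y\lambda\cdot x)$, so that $0<E[\omega]\le U\le E[v]$. Lemma 4.4 gives

$$g_1\ge cU,\qquad 0\le g_2=\dots=g_{k+1}=E[\omega]/k\le U/k. \tag{13}$$

If $k>1/(c\theta_0)$, then $g\in\mathcal C$ and its first coordinate is the largest. So both algorithms stay in $\mathcal C$, with $u>0$ after the first round. Every instance with $b<0$ is then misclassified, and

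$$\mathrm{err}(\lambda_t)\ge\eta+(1-2\eta)q'\qquad\text{for all }t\ge1.$$

Let $q'\to q$, and let $\eta'$ tend to the claimed value. ∎

This last construction works for arbitrary positive step sizes. It also applies to LLM.

**Corollary 4.5:** *Over problems with noise bounded by $\epsilon$, the worst-case error of both versions of LLM and of LLD is exactly $\rho_\epsilon$. Noise-free problems already approach this value.*

**Proof:** By Eq. (5), the ratio $w(-z)/w(z)$ increases from $1$ to $e^\mu$ on $[0,\infty)$. So $\phi_\epsilon$ is regular, with threshold $\epsilon$ and $p=\infty$. Corollary 2.3 gives the upper bound, and Theorem 4.1 with $\eta=0$ gives the lower bound for LLD.

For LLM use the same problem. By Eqs. (2) and (13), the quantity $\tanh d_j=g_j/(W_j^++W_j^-)$ is at least $(1-2\epsilon)c$ for $j=1$. For all $j>1$ it has a common value in $[0,1/k]$. By Eq. (3), $G_1\ge(1-2\epsilon)c^2U/2$, while $G_j\le(1-2\epsilon)U/k^2$ for $j>1$. For large $k$ both versions therefore stay in $\mathcal C$. ∎

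**Binary features:** Like those of [14], our examples use real-valued features. For the parallel algorithm this is inessential. All feature values can be chosen rational, and each value can be replaced by a block of signs drawn uniformly subject to having that mean. Give all blocks the same length. The weights within a block then remain equal, and the block sums follow the original recursion.

## 5. Finite sample analysis

We now run LLM and LLD on $m$ independent examples from an arbitrary problem. We use the standard uniform convergence bound for VC classes [1] in the following form. Let $f$ be a fixed function with $|f|\le1$. With probability at least $1-\delta/2$, every open or closed affine halfspace $\mathcal H\subset\mathbb R^n$ satisfies

$$\big|(E-\hat E)\big[f(yx)\,\mathbf 1[yx\in\mathcal H]\big]\big|\le\Delta,\qquad\Delta=C\sqrt{\frac{n+\ln(1/\delta)}m}.$$

Here $\hat E$ is the sample mean and $C$ is an absolute constant.

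**Theorem 5.1:** *Suppose that the margin is $\gamma$ and the noise is bounded by $\epsilon$. With probability at least $1-\delta$, both versions of LLM and of LLD satisfy, for all $T$,*

$$\frac1T\sum_{t=1}^T\mathrm{err}(\lambda_t)\le\rho_\epsilon+\Delta+\frac1{\epsilon\mu\sqrt\gamma}\left(\sqrt{\frac{2N}T}+2\Delta\right)^{1/2}.$$

*The same bound without the term $\sqrt{2N/T}$ holds for $\limsup_t\mathrm{err}(\lambda_t)$.*

**Proof:** Let $\hat L$ and $\hat g$ be the empirical versions of $L$ and $g$. Apply the uniform bound to $f=1$ and to $f(yx)=y\lambda^*\cdot x$.

The function $\phi_\epsilon$ takes values in $[0,\mu]$, and its superlevel sets are half-lines. The function $w$ takes values in $[0,1]$, and its superlevel sets are intervals, because $1/w$ is convex by Eq. (5). Integrating over the levels gives, for all $\lambda$,

$$L(\lambda)\le\hat L(\lambda)+\mu\Delta,\qquad \lambda^*\cdot g(\lambda)\le\|\hat g(\lambda)\|_\infty+2\Delta.$$

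Eq. (4) used no assumption on the labels, so it holds for $\hat L$ and $\hat g$. Thus $\hat L(\lambda_t)\le\mu\rho_\epsilon$. Also $\|\hat g(\lambda_t)\|_\infty$ tends to zero, and its average over $T$ rounds is at most $\sqrt{2N/T}$. Substitute these bounds in Lemma 2.2 and use the concavity of the square root. ∎

A uniformly chosen iterate therefore has expected error at most $\rho_\epsilon+\alpha$ once $m$ and $T$ are polynomial in $n$, $1/\gamma$, $1/\alpha$, $1/(\epsilon\mu)$ and $\ln(1/\delta)$. Neither regularization nor early stopping is needed. With $\pm1$ features and a constant feature, a disjunction has margin at least $1/(2n)$. This gives the weak learner announced in Sec. 1.

## 6. Examples

**Known losses:** The table evaluates Theorems 3.1 and 4.1. In every row the worst-case error above the threshold is $1-\eta$. We write $r_\epsilon(z)=\epsilon+(1-2\epsilon)\sigma(-z)$.

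| Loss | $w(z)$ | $\eta_\phi$ | $p$ | $\mathcal E_\phi(\eta)$ for $\eta<\eta_\phi$ |
|---|---|---|---|---|
| Logistic | $\sigma(-z)$ | $0$ | $0$ | no such $\eta$ |
| Savage [17] | $2\sigma(z)\sigma(-z)^2$ | $0$ | $\infty$ | no such $\eta$ |
| Generalized cross entropy [23], $0<q<1$ | $\sigma(z)^q\sigma(-z)$ | $0$ | $\infty$ | no such $\eta$ |
| Sigmoid [18] | $\sigma(z)\sigma(-z)$ | $1/2$ | $\infty$ | $1/2$ |
| Unhinged [22] | $1$ | $1/2$ | $0$ | $1-\eta$ |
| Backward-corrected logistic [20] | $r_\epsilon(z)$ | $\epsilon$ | $0$ | $1-\eta$ |
| Logistic mixture [13] | Eq. (5) | $\epsilon$ | $\infty$ | $\rho_\epsilon$ |
| Tapered | $r_\epsilon(z)/(1+\lvert z\rvert)$ | $\epsilon$ | $1$ | $\epsilon$ |

The second, third and fourth losses are bounded, so boundedness alone gives no protection. The last row shows that Theorem 3.1(b) is tight for every threshold.

**The exceptional rate:** At $\eta=\epsilon$ the backward-corrected loss has $\omega_\epsilon(z)=(1-2\epsilon)\sigma(-z)$. The algorithm then performs logistic regression on the true labels, and its error tends to $\epsilon$ by Eq. (1) and Lemma 2.1. So the single rate allowed by Theorem 3.1 does occur, although this loss fails completely at every other rate. The logistic mixture is the *forward* correction of the same loss [21], and its guarantee survives an overestimate of the noise. We have no general formula at $\eta=\eta_\phi$.

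**A nearly optimal bounded loss:** Suppose that the noise is bounded by $\eta$. Let $\epsilon=\eta+\alpha<1/2$ with $\alpha>0$, and take $w(z)=r_\epsilon(z)e^{-\alpha|z|}$ and $\phi(\infty)=0$. Then $v(z)=e^{-\alpha|z|}$, $\omega_\eta\ge\alpha v$ and $\phi(-\infty)=1/\alpha$. Integration gives

$$\alpha\phi(0)\le\min\{\eta+2\alpha,\tfrac12\},\qquad \mathbf 1[z\le0]\le\alpha\phi(z)+v(z).$$

By Lemma 2.1, $\mathrm{err}(\lambda_t)\le\eta+2\alpha+\|g(\lambda_t)\|_\infty/(\gamma\alpha)$. For the sequential algorithm with $h=1$, Eq. (1) gives $\sum_t\|g(\lambda_t)\|_\infty^2\le1/\alpha$. Hence all but at most $\gamma^{-2}\alpha^{-5}$ iterates have error at most $\eta+3\alpha$.

**Re-estimating the noise rate:** Theorem 3.1 concerns a fixed loss. Krause and Singer also suggested updating $\epsilon$ during the run. We do not analyze their EM update, but the same idea applied to tapered weights escapes the lower bound. The argument below adapts [3, 9], whose updates take the noise rate and the margin as inputs.

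Let $\epsilon_t=\min\{\mathrm{err}(\lambda_t),\frac12\}$ and $v(z)=1/(1+|z|)$. Let $\iota(z)$ be $1$, $\frac12$ or $0$ according as $z$ is negative, zero or positive. Starting from $\lambda_0=0$, set

$$w_t=\big(\epsilon_t+(1-2\epsilon_t)\iota\big)v,\qquad \lambda_{t+1}=\lambda_t+\frac{E[w_t(y\lambda_t\cdot x)\,yx]}{E\,v(\lambda_t\cdot x)}.$$

**Proposition 6.1:** *If the noise is bounded by $\eta$, then $\min_{t<T}\epsilon_t\le\eta+\gamma^{-1}\sqrt{(n+2)/T}$.*

**Proof:** We may assume that $\epsilon_t>\eta$ for all $t<T$. Let $d_t=\lambda_{t+1}-\lambda_t$. We have $w_t(z)+w_t(-z)=v(z)$ and $w_t\ge\epsilon_tv$, so the proof of Lemma 2.1 gives $\lambda^*\cdot d_t\ge\gamma(\epsilon_t-\eta)$.

Next, $zw_t(z)=(\epsilon_t-\iota(z))(1-v(z))$ and $E\,\iota(y\lambda_t\cdot x)\ge\epsilon_t$. These imply $\lambda_t\cdot d_t\le1$. Since $\|d_t\|_2^2\le n$, we conclude that

$$\gamma\sum_{t<T}(\epsilon_t-\eta)\le\lambda^*\cdot\lambda_T\le\|\lambda_T\|_2\le\sqrt{(n+2)T}.$$

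∎

This rule has no parameters, and its best iterate approaches the optimal error at every uniform noise rate. By Theorem 3.1, descent on a fixed loss can do so at no more than one.
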